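# Solving One Real $l^0$ Problem for All Data Can Take $2^{n-o(n)}$ Associated $l^1$ Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Balan, Rosca and Rickard associated with an $l^0$-penalized least squares problem an $l^1$-penalized problem that finds the optimal support for some data. We ask how many $l^1$ problems, fixed before the data are seen, are needed so that one of them succeeds for almost all data. For real invertible $n\times n$ matrices, $2^n$ problems always suffice, and some ill-conditioned matrices require $2^{n-o(n)}$. The lower bound comes from an average-case result. For $k\to\infty$ with $k\le n/2$, we give a real matrix and a random model of $k$-sparse signals in noise for which the $l^0$ problem recovers the support with probability tending to one. Every fixed $l^1$ problem recovers it with probability at most $\binom nk^{-1+o(1)}$, which is the exponent of a blind guess. No complexity assumption is used. The proof rests on an inequality for the Gaussian measure of disjoint convex subsets of thin slabs.

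**Key words:** sparse signal; $l^0$ penalty; $l^1$ penalty; support recovery; convex partition

## I. INTRODUCTION

Suppose a sparse vector $s\in\mathbf R^n$ is to be estimated from

$$x=As+\nu, \tag{1}$$

where $A$ is a known invertible matrix, possibly ill-conditioned, and $\nu$ is noise. A natural estimate is

$$s^0(x)\in\arg\min_s\ \|x-As\|^2+\mu\|s\|_0 , \tag{2}$$

where $\mu>0$ and $\|s\|_0$ counts the nonzero entries. The difficulty of (2) lies in its support, since least squares then supplies the coefficients.

Balan et al. (2005) proposed to take the support from the convex problem

$$s^1(x)=\arg\min_s\ \|x-Bs\|^2+\lambda\|s\|_1, \tag{3}$$

with $B$ and $\lambda$ designed from $A$ and $\mu$. Their $B$ is the adjoint of $A^{-1}$. They proved that each support is returned by both problems on some open set of data, and noted that the method can fail elsewhere.

Once $B$ is free to differ from $A$, there is an obvious repair. Prepare a *list* of problems (3), solve them all, refit each support, and keep the one that scores best in (2). This solves (2) whenever one member finds the right support. How long must the list be? A single problem (3) produces all $2^n$ supports as $x$ varies, so counting supports gives no obstruction to a short list.

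We show that in the worst case the list must have length $2^{n-o(n)}$. Thus the repaired method has the exponent of exhaustive search, however much effort goes into preparing the list. We work over $\mathbf R$, as in the example of Balan et al. Their theorem is stated over $\mathbf C$, where our lower bounds are not proved.

Section II reviews earlier lower bounds. Section III collects the statements and Section IV proves them. Section V treats a well-conditioned example, and Section VI concludes.

## II. RELATED WORK

Sparse approximation is NP-hard (Natarajan, 1995; Davis et al., 1997). Gupte and Vaikuntanathan (2021) showed that exhaustive search is essentially optimal for $k$-sparse regression, assuming conjectures of fine-grained complexity. Those results concern all algorithms, and their running-time consequences are conditional. Ours concerns a restricted class of methods. It is unconditional, holds on average, and allows unlimited preprocessing of $A$.

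Unconditional lower bounds are also known. Zhang et al. (2017) treat the prediction error of coordinate-separable penalties. Closest to our work, Kelner et al. (2021, 2022) construct ill-conditioned random designs on which the Lasso fails under any preconditioner. Their instances allow many more effective observations than ours. Their conclusion is that one program fails with high probability. To determine the exponent of the list length we need the probability of success down to that of a blind guess. I know of no earlier bound of that strength.

The only property of (3) used in our main lower bound is that the data producing a given sign pattern form a convex set (Tibshirani and Taylor, 2012; Sepehri and Harris, 2015). These sets can be very thin: a line may cross exponentially many of them (Mairal and Yu, 2012). The contrasting geometry of (2) is discussed by Mikkelsen and Hansen (2016).

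Three ideas in the proof come from elsewhere. Dobkin and Lipton (1978) used convexity of the leaves to bound linear decision trees for the knapsack problem. Aho et al. (1983) turned a partition into rectangles into a short communication protocol, and we adapt their idea to convex sets. We do so by Gaussian measurements, in the spirit of stochastic localization (Eldan, 2013).

## III. MAIN RESULTS

We allow more freedom than (3) does. An *$l^1$ problem* is

$$s^1(x)=\arg\min_{s\in\mathbf R^n}\ \|T(x)-Bs\|^2+\lambda\|s\|_1, \tag{4}$$

where $T:\mathbf R^n\to\mathbf R^p$ is affine, $B$ is a real $p\times n$ matrix with independent columns, and $\lambda>0$. These parameters may depend on $A$ and $\mu$, but not on $x$. Rescaling the columns of $B$ accounts for weighted penalties.

A list of $l^1$ problems is *complete* if, for almost every $x$, some member returns the support of an optimizer of (2). Let $N(A,\mu)$ be the least length of a complete list.

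**Proposition 1.** *For every real invertible $A$ and $\mu>0$, there is a complete list of $2^n$ problems of the form (3) with $B$ invertible. Hence $N(A,\mu)\le 2^n$.*

The lower bound applies to a wider class of methods.

**Definition 2.** A *selector* assigns to each $x\in\mathbf R^n$ a set $\Sigma(x)\subset\{1,\dots,n\}$. It has *at most $m$ convex cells at sparsity $k$* if $\{x:|\Sigma(x)|=k\}$ is a disjoint union of at most $m$ convex sets, on each of which $\Sigma$ is constant.

We now specify the data. Fix $k\le n/2$ and put

$$M=\binom nk,\qquad \sigma=M^{-2},\qquad \mu=4n\sigma^2 .$$

Let $P_I$ be the orthogonal projection onto the span of the columns of $A$ indexed by $I$. Choose a $k$-element set $I$ uniformly. Independently take standard Gaussian vectors $\xi,\zeta\in\mathbf R^n$, and observe

$$x=P_I\xi+\sigma\zeta. \tag{5}$$

This is model (1), with the prior of Zellner (1986) on the nonzero coefficients.

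Finally, let $G$ be a $(k+1)\times n$ matrix of independent standard Gaussians. Let $A_0$ be the $n\times n$ matrix obtained by appending zero rows to $G$. Below, $C$ and $k_0$ denote sufficiently large absolute constants, and $C$ may change between statements.

**Theorem 3.** *Let $k_0\le k\le n/2$. With probability at least $1-M^{-1/5}$ over $G$, the following hold in model (5) for every real matrix $A$ with $\|A-A_0\|\le M^{-5}$.*

*(i) With probability at least $1-3M^{-1/4}$, every optimizer of (2) has support $I$.*

*(ii) For every $h\ge1$ and every selector $\Sigma$ with at most $n^{hk}$ convex cells at sparsity $k$,*

$$\Pr\{\Sigma(x)=I\}\le \frac{n^{C\sqrt h\,k^{3/4}}}{M}. \tag{6}$$

*The selector may depend on $A$. The support of any $l^1$ problem is such a selector with $h=2$.*

We have $\log M\ge k\log(n/k)$ and $\log n/\log(n/k)\le1+\log_2k$. So for bounded $h$ the right side of (6) is $M^{-1+o(1)}$ as $k\to\infty$, uniformly in $n\ge 2k$.

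**Corollary 4.** *For $k_0\le k\le n/2$ there is a real invertible $A$, of condition number at most $M^6$, with these properties in model (5).*

*(a) A list of $N$ problems (4) finds the support of an optimizer of (2) with probability at most $3M^{-1/4}+Nn^{Ck^{3/4}}/M$.*

*(b) If $k=\lfloor n/2\rfloor$ and $0<\eta<1/2$, the support returned by any problem (4) differs from $I$ in at most $(1/2-\eta)n$ coordinates with probability at most $e^{-2\eta^2n}\,n^{Cn^{3/4}}$.*

*Consequently, for $n\ge2k_0$, the maximum over real invertible $A$ and $\mu>0$ satisfies*

$$2^n\,n^{-Cn^{3/4}}\ \le\ \max_{A,\mu}N(A,\mu)\ \le\ 2^n. \tag{7}$$

**Remark 5.** Bound (6) covers other methods, with ties broken in a fixed order.

- Running $k$ steps of orthogonal matching pursuit gives one convex cell per signed sequence of columns, hence at most $(2n)^k$ cells.
- One may penalize $\|Ss\|_1$ with $S$ invertible and keep the $k$ entries of $s$ of largest magnitude. Fixing the signs of $Ss$, the signs of $s$ and the retained set gives at most $18^n$ convex cells.
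- One may solve $q$ problems (4), each chosen from the earlier sign patterns, and output any function of these patterns. This gives at most $3^{qn}$ convex cells.

For $k=\lfloor n/2\rfloor$ and $q=o(\sqrt n/\log^2 n)$, all three succeed with probability at most $2^{-n+o(n)}$.

The geometric content of Theorem 3 is the next lemma. Let $\gamma$ be standard Gaussian measure on $\mathbf R^d$. For a finite family $(u_i)$ of unit vectors, let $H(r,\varepsilon)$ be the largest number of members within distance $\varepsilon$ of one linear subspace of dimension at most $r$.

**Lemma 6.** *Let $d\ge3$ and $0<w\le1$. Let $K_1,\dots,K_m\subset\mathbf R^d$ be pairwise disjoint convex sets, with each $K_a$ contained in a slab $\{y:|\langle u_{i(a)},y\rangle|\le w\}$. If $L\ge\max\{d\log d,\ \log(m/w)\}$ and $1\le t\le L$, then*

$$\gamma\Big(\bigcup_aK_a\Big)\le 35\sqrt L\,e^{3t}\,H\big(210L^2/t^2,\ e^{-t}\big)\,w. \tag{8}$$

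The slabs themselves may cover most of the Gaussian mass. The lemma says that, if their directions are well spread, a limited number of disjoint convex pieces of them cannot.

## IV. PROOF OF RESULTS

We begin with Lemma 6. The plan is to locate a Gaussian point by a few rounds of noisy measurements. Each round measures the thin directions of one set that might contain the point. Two nearby disjoint convex sets share a thin direction, so even a wrong guess makes progress toward the right set. The next lemma quantifies this progress.

For $Q\succ0$ and $S\succeq0$, put

$$\psi_S(Q)=\log\det(Q+S)-\log\det Q=\log\det\big(\mathrm{Id}+S^{1/2}Q^{-1}S^{1/2}\big).$$

This is nonnegative, and nonincreasing in $Q$. For $S\succ0$, write $E(S)=\{v:v^TSv<1\}$.

**Lemma 7.** *Let $Q,S,S'\succ0$. If some $v\notin E(S)+E(S')$ satisfies $v^TQv\le\varepsilon^2$, then*

$$\psi_S(Q)-\psi_S(Q+S')\ge\log\frac1{2\varepsilon^2}.$$

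*Proof.* Separation gives a vector $p$ with $\langle p,v\rangle=1$ and $\langle p,\cdot\rangle\le1$ on $E(S)+E(S')$. Hence $S\succeq pp^T$ and $S'\succeq pp^T$. By Cauchy–Schwarz, $\beta=p^TQ^{-1}p\ge\varepsilon^{-2}$.

The difference in the statement is symmetric in $S,S'$ and nondecreasing in $S'$, so it is nondecreasing in both. Its value at $S=S'=pp^T$ is

$$\log\frac{(1+\beta)^2}{1+2\beta}\ge\log\frac\beta2.\qquad\square$$

*Proof of Lemma 6.* Put $\varepsilon=e^{-t}$. Since $H\ge1$ in (8), we may assume $w\le\varepsilon^2$. Discard the sets of measure below $e^{-L}$, whose total measure is at most $me^{-L}\le w$. If none remain we are done. Otherwise replace the remaining sets by their interiors.

Put $\rho=4\sqrt L$. Since $L\ge d\ge 3$, Markov's inequality for $e^{\|y\|^2/4}$ gives

$$\gamma\{\|y\|\ge\rho\}\le2^{d/2}e^{-4L}\le e^{-3L}. \tag{9}$$

*Step 1: cores and ellipsoids.* Let $K_a'=K_a\cap\{\|y\|<\rho\}$, so that $\gamma(K'_a)\ge0.99\,\gamma(K_a)$. By the theorem of John (1948), there are a point $c_a$ and an open centered ellipsoid $E'_a$ with

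$$c_a+E'_a\subset K'_a\subset c_a+dE'_a.$$

Put $\theta=1/(64L)$. Define the *core* $K_a^*=(1-\theta)K_a'+\theta c_a$, and define $S_a$ by $E(S_a)=\theta E_a'$. Convexity gives

$$K_a^*+E(S_a)\subset K_a. \tag{10}$$

Since $\|(1-\theta)y+\theta c_a\|^2\le\|y\|^2+\theta\rho^2$, a change of variables gives

$$\gamma(K_a^*)\ge(1-\theta)^de^{-\theta\rho^2/2}\gamma(K_a')\ge\tfrac12\gamma(K_a). \tag{11}$$

The ellipsoid $E(S_a)$ lies in the ball of radius $\theta\rho<1$, so $S_a\succeq\mathrm{Id}$. Its volume is at least $(\theta/d)^d(2\pi)^{d/2}e^{-L}/2$, while the unit ball has volume at most $(2\pi)^{d/2}$. Therefore

$$\log\det S_a\le2L+2\log2+2d\log(64dL)\le17L,$$

where we used $d\log L\le d\log d+L\le2L$. Also, a translate of $E(S_a)$ lies in the slab containing $K_a$. We record these facts as

$$\psi_{S_a}(\mathrm{Id})\le20L,\qquad u_{i(a)}^TS_a^{-1}u_{i(a)}\le w^2\le\varepsilon^4. \tag{12}$$

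*Step 2: measurements.* Let $y,g_0,g_1,\dots$ be independent with law $\gamma$. Put $\tau=\varepsilon/(2\rho)$ and $R=\lfloor20L/t\rfloor+1\le21L/t$. We observe

$$Z_0=y+\tau g_0,\qquad Z_j=y+\tau S_{a_j}^{-1/2}g_j\quad(1\le j\le R),$$

where $a_j$ is a function of $Z_0,\dots,Z_{j-1}$, specified below. Let $Q_j=\mathrm{Id}+S_{a_1}+\dots+S_{a_j}$.

By Bayes' formula, the law of $y$ given $Z_0,\dots,Z_j$ is Gaussian. Call its mean $\bar y_j$. Its covariance is $\Gamma_j=(\mathrm{Id}+\tau^{-2}Q_j)^{-1}$, and

$$\tfrac12\tau^2Q_j^{-1}\preceq\Gamma_j\preceq\tau^2Q_j^{-1}. \tag{13}$$

Define the confidence ellipsoid $U_j=\bar y_j+(\varepsilon/2)E(Q_j)$. By (9) and (13), $\Pr\{y\notin U_j\}\le e^{-3L}$. We take $a_j$ to be the first index whose core meets $U_{j-1}$. If no core does, we take a fixed index.

*Step 3: the right set is guessed.* Suppose $y\in K_b^*$ and $y\in U_j$ for all $j<R$. We claim that $b\in\{a_1,\dots,a_R\}$.

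Suppose not. In round $j$ some core meets $U_{j-1}$, so there is $y'\in K^*_{a_j}\cap U_{j-1}$. The vector $v=y-y'$ satisfies $v^TQ_{j-1}v\le\varepsilon^2$. By (10) and disjointness, $v\notin E(S_b)+E(S_{a_j})$. Lemma 7 gives

$$\psi_{S_b}(Q_{j-1})-\psi_{S_b}(Q_j)\ge2t-\log2\ge t.$$

Summing over $j$ and using (12) yields $Rt\le20L$, a contradiction.

*Step 4: few slab directions are measured.* Call $i$ *measured at time $j$* if $u_i^TQ_j^{-1}u_i\le\varepsilon^4$. No index is measured at time $0$, and a measured index stays measured. By (12), $i(a_j)$ is measured at time $j$.

Let $W$ be spanned by the eigenvectors of $Q_R$ with eigenvalue above $\varepsilon^{-2}$. All eigenvalues of $Q_R$ are at least $1$, and

$$\log\det Q_R=\sum_{j=1}^R\psi_{S_{a_j}}(Q_{j-1})\le20LR.$$

Hence $\dim W\le20LR/(2t)\le210L^2/t^2$. If $i$ is measured at time $R$, then

$$\varepsilon^2\operatorname{dist}(u_i,W)^2\le u_i^TQ_R^{-1}u_i\le\varepsilon^4.$$

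So in every outcome at most $H=H(210L^2/t^2,\varepsilon)$ indices are measured.

*Step 5: a measured slab rarely contains $y$.* Let $\mathcal E_{ij}$ be the event that $i$ is first measured at time $j$. Since $Q_j$ is chosen before $Z_j$ is observed, this event is determined by $Z_0,\dots,Z_{j-1}$. On it, by (13), the conditional variance of $\langle u_i,y\rangle$ given these observations is at least $\tau^2\varepsilon^4/2$. Bounding the Gaussian density gives

$$\Pr\big(\mathcal E_{ij}\cap\{|\langle u_i,y\rangle|\le w\}\big)\le\frac{2w}{\tau\varepsilon^2}\Pr(\mathcal E_{ij})=16\sqrt L\,e^{3t}w\Pr(\mathcal E_{ij}).$$

Step 4 shows that $\sum_{i,j}\Pr(\mathcal E_{ij})\le H$. By Step 3, if $y$ lies in a core, then it either misses some $U_j$ with $j<R$ or lies in the slab of a measured index. Thus

$$\gamma\Big(\bigcup_aK_a^*\Big)\le Re^{-3L}+16\sqrt L\,e^{3t}Hw.$$

Here $Re^{-3L}\le e^{-L}\le w$. Apply (11) and restore the discarded sets to obtain (8). $\square$

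Next we check that a Gaussian matrix supplies well-spread slabs. Put $d=k+1$ and identify $\mathbf R^d$ with the first $d$ coordinates of $\mathbf R^n$. For a $k$-set $I$, let $u_I\in\mathbf R^d$ be a unit normal to the columns of $G_I$, and let $P_I^0$ project onto their span. We use repeatedly that $M$ exceeds any fixed power of $n$ once $k_0$ is large.

**Lemma 8.** *With probability at least $1-M^{-1/5}$, the matrix $G$ has the following properties.*

*(a) $\|u_I-u_J\|>n^{-3k/|I\setminus J|}$ for all distinct $k$-sets $I,J$.*

*(b) $\|G\|\le2n$, and every $G_I$ with $|I|=k$ has least singular value at least $1/M$.*

*(c) With probability at least $1-M^{-1/4}$ over $(I,\xi)$, all $k$-sets $J\ne I$ satisfy $|\langle u_J,P_I^0\xi\rangle|>M^{-3/2}$.*

*Proof.* Fix $I\ne J$, put $\ell=|I\setminus J|$, and condition on the common columns. The two normal lines are then independent and uniform in a space of dimension $\ell+1$. If $\varphi$ is their angle, $\sin^2\varphi$ has the law of $\chi^2_\ell/(\chi^2_\ell+\chi^2_1)$, with independent chi-square variables. This dominates $\chi^2_\ell/(\chi^2_\ell+\chi^2_2)$, whose distribution function is $z^{\ell/2}$. Hence

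$$\Pr\{\sin\varphi\le z\}\le z^\ell\qquad(0\le z\le1). \tag{14}$$

As $\|u_I-u_J\|\ge\sin\varphi$, (a) fails with probability at most $M^2n^{-3k}\le1/M$.

If $G_I$ has a singular value below $1/M$, one of its columns is within $\sqrt k/M$ of the span of the others. That span has codimension two, so for a given column the probability is at most $k/(2M^2)$. Summing gives $k^2/(2M)$. The bound $\Pr\{\chi_q^2\ge4q\}\le e^{-q/2}$, applied to the Frobenius norm, controls $\|G\|$.

For (c), $|\langle u_J,P_I^0\xi\rangle|$ has the law of $|g|\sin\varphi$, with $g$ an independent standard normal. Both factors dominate a uniform variable on $[0,1]$. So their product is at most $b$ with probability at most $b(1+\log(1/b))$. Take $b=M^{-3/2}$, sum over $J$, and apply Markov's inequality in $G$. Then (c) fails with probability at most $M^{-1/4}(1+\frac32\log M)$.

For large $k_0$ these failure probabilities sum to less than $M^{-1/5}$. $\square$

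Property (a) bounds $H$ for the family $(u_I)$. Let $\ell\ge1$ be an integer and $\delta=n^{-3k/\ell}$. In a subfamily of diameter at most $\delta$, all pairs have $|I\setminus J|<\ell$, so the subfamily has at most $n^{2\ell}$ members. The unit ball of a subspace of dimension at most $r$ is covered by at most $(9/\delta)^r$ balls of radius $\delta/4$. Therefore

$$H(r,\varepsilon)\le(9/\delta)^rn^{2\ell}\qquad\text{whenever }\varepsilon\le\delta/4. \tag{15}$$

*Proof of Theorem 3.* Fix $G$ as in Lemma 8, and let $\|A-A_0\|\le M^{-5}$. By (b), for $|I|=k$ the columns of $A_I$ are independent, and each unit vector in the range of $P_I^0$ is within $M^{-4}$ of the range of $P_I$. The two ranges have equal dimension, so

$$\|P_I-P_I^0\|\le M^{-4}. \tag{16}$$

(i) With probability at least $1-3M^{-1/4}$, the event in Lemma 8(c) occurs and $\|\xi\|,\|\zeta\|<2\sqrt n$. It suffices to show that $I$ is then the unique minimizer of

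$$F(J)=\|x-P_Jx\|^2+\mu|J|.$$

We have $F(I)\le\sigma^2\|\zeta\|^2+k\mu<(k+1)\mu$, which excludes $|J|>k$. Every other $J\neq I$ is contained in a $k$-set $J'\ne I$. By (16),

$$\|x-P_Jx\|\ge\|x-P_{J'}x\|\ge M^{-3/2}-2\sqrt n\,(2M^{-4}+M^{-2})\ge\tfrac12M^{-3/2}.$$

The square of the last quantity exceeds $4n^2M^{-4}\ge(k+1)\mu$. This proves (i).

(ii) We may assume $h\le\sqrt k$, since otherwise the right side of (6) is at least one.

First replace $x$ by $x^0=P_I^0\xi+\sigma\zeta$. Given $(I,\xi)$, the two laws have total variation distance at most $\|(P_I-P_I^0)\xi\|/\sigma$. By (16), the success probability changes by at most $\sqrt n\,M^{-2}\le1/M$.

The last $n-d$ coordinates of $x^0$ are independent of $I$ and of the first $d$ coordinates. Condition on them, and let $y$ be the first $d$ coordinates divided by $\sqrt{1+\sigma^2}$. The cells of $\Sigma$ become disjoint convex sets $D_a\subset\mathbf R^d$ with labels $I(a)$.

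Put $\sigma_0=\sigma/\sqrt{1+\sigma^2}$ and $w=\sigma_0\sqrt{2\log M}$. Given $I$, the vector $y$ is centered Gaussian, with variance $\sigma_0^2$ along $u_I$ and identity covariance on $u_I^\perp$. Its density with respect to $\gamma$ is at most $1/\sigma_0$, and $|\langle u_I,y\rangle|>w$ has probability at most $1/M$. With

$$K_a=D_a\cap\{y:|\langle u_{I(a)},y\rangle|\le w\},$$

the conditional success probability is therefore at most

$$\frac1M+\frac1{M\sigma_0}\sum_a\gamma(K_a). \tag{17}$$

Apply Lemma 6 and (15) with

$$L=5hk\log n,\qquad t=5\sqrt h\,k^{3/4}\log n,\qquad\ell=\lceil\sqrt h\,k^{3/4}\rceil .$$

The hypotheses of Lemma 6 hold because there are at most $n^{hk}$ sets and $1/w\le2n^{2k}$. Also $\log(1/\delta)\le3h^{-1/2}k^{1/4}\log n$, so $e^{-t}\le\delta/4$. The dimension in (8) is $210h\sqrt k$. Using $h\le\sqrt k$, we get

$$\log H\le210h\sqrt k\,\big(\log9+3h^{-1/2}k^{1/4}\log n\big)+2\ell\log n\le C\sqrt h\,k^{3/4}\log n .$$

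By (8), the quantity (17) is at most $(1+35\sqrt{2L\log M}\,e^{3t}H)/M$. This proves (6).

It remains to verify the claim about (4). The criterion is strictly convex, so its optimizer is unique. Fix a sign vector $e\in\{-1,0,1\}^n$ with support $J$, and define the affine function $s(x)$, supported in $J$, by

$$s_J(x)=(B_J^TB_J)^{-1}\big(B_J^TT(x)-\tfrac\lambda2e_J\big).$$

By the subgradient conditions, $s^1(x)$ has sign vector $e$ exactly when

$$e_is_i(x)>0\quad(i\in J),\qquad\big|B_j^T(T(x)-Bs(x))\big|\le\tfrac\lambda2\quad(j\notin J). \tag{18}$$

These finitely many linear inequalities define a convex set, and different sign vectors give disjoint sets. There are $2^kM\le n^{2k}$ sign vectors with $|J|=k$. $\square$

*Proof of Corollary 4.* Fix $G$ as in Lemma 8. In a singular value decomposition of $A_0$, raise every singular value below $M^{-5}$ to $M^{-5}$. The resulting $A$ is invertible, is covered by Theorem 3, and has condition number at most $2nM^5\le M^6$. Part (a) follows by a union bound over the list.

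Now let $k=\lfloor n/2\rfloor$, so that $M\ge2^n/(n+1)$. For a fixed set $D$, the selector $\operatorname{supp}s^1(x)\,\triangle\, D$ has at most $3^n\le n^{2k}$ convex cells. Sum (6) over the sets with $|D|\le(1/2-\eta)n$. By Hoeffding's inequality there are at most $2^ne^{-2\eta^2n}$ of them, which gives (b).

Finally, $x$ has a density, so a complete list succeeds with probability one. Part (a) then gives the lower bound in (7). The upper bound is Proposition 1. $\square$

*Proof of Proposition 1.* We construct one problem for each set $I$. Suppose (2) has an optimizer with support $I$ and nonzero coefficients $c$. Then $x=A_Ic+r$, with $r$ orthogonal to the columns of $A_I$. Comparison with $A^{-1}x$ gives $\|r\|^2\le n\mu$. Comparison with the vector in which $c_i$ is set to zero gives $|c_i|\ge\sqrt\mu/\|A\|$.

Take $\lambda=2\sqrt{n\mu}$ and $B_I=\kappa A_I$ with $\kappa>0$. Let the other columns of $B$ be an orthonormal basis of the orthogonal complement of the span of $A_I$. Then (3) splits into two independent problems.

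Outside $I$ the solution is soft thresholding at $\lambda/2\ge\|r\|$, so it vanishes. On $I$, optimality gives $\kappa A_I^TA_I(c-\kappa s_I)=(\lambda/2)z$ with $\|z\|_\infty\le1$. Hence

$$\|c-\kappa s_I\|\le\frac{\lambda\sqrt n\,\|A^{-1}\|^2}{2\kappa}<\frac{\sqrt\mu}{\|A\|}$$

for large $\kappa$, independently of $x$. So the optimizer of (3) has support exactly $I$. $\square$

## V. AN EXAMPLE

The matrices of Corollary 4 are very ill-conditioned. At the other extreme, an orthogonal $A$ has $N(A,\mu)=1$: take $B=A$ and $\lambda=2\sqrt\mu$. The following example shows that exponentially long lists are needed arbitrarily close to this case.

Start from the matrix used by Balan et al. (2005),

$$A_2=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\mu=1.$$

The supports $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$ have costs

$$\|x\|^2,\qquad x_2^2+1,\qquad\tfrac12(x_1-x_2)^2+1,\qquad2.$$

Let $\Lambda$ be the open arc of the circle $\|x\|^2=2$ between polar angles $\pi/2$ and $3\pi/4$. On $\Lambda$ the first and last costs tie, and the other two are larger. So the optimal support jumps from $\emptyset$ to $\{1,2\}$ across a curved boundary.

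Such an arc exists for every invertible $2\times2$ matrix with nonorthogonal columns and every $\mu>0$. Let the column lines meet at angle $2\varphi<\pi/2$, and take $x$ perpendicular to the bisector of that angle, with $\|x\|^2=2\mu$. Its squared projection on either line is $2\mu\sin^2\varphi<\mu$. Both singletons are therefore suboptimal near $x$.

**Proposition 9.** *Let $n$ be even, and let $A$ be block diagonal with $n/2$ copies of a real invertible $2\times2$ matrix whose columns are not orthogonal. Then $N(A,\mu)\ge2^{n/2}$.*

*Proof.* Consider a finite complete list. By (18), the supports returned by all its members are locally constant outside a finite union of hyperplanes. A line meets $\Lambda$ in at most two points. By Fubini's theorem, each hyperplane therefore meets $\Lambda^{n/2}$ in a set of zero product arc length.

Choose a point of $\Lambda^{n/2}$ on none of these hyperplanes. In a small ball around it, each member returns one fixed support. Moving each block slightly inside or outside its circle shows that $2^{n/2}$ different supports are uniquely optimal on open subsets of this ball. Each needs its own member of the list. $\square$

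Blocks close to the identity give condition numbers arbitrarily close to one.

## VI. CONCLUSIONS

For real invertible matrices, the method of associated $l^1$ problems can always be made exact by using a finite list. In the worst case the list has length $2^{n-o(n)}$. For the ill-conditioned matrices and signal model of Theorem 3, the $l^0$ estimate is reliable, while the success probability of every fixed $l^1$ problem has at best the exponent of guessing.

Three questions remain open. For matrices of bounded condition number, we know only that the worst-case list length lies between $2^{n/2}$ and $2^n$ (for even $n$). The factor $n^{Ck^{3/4}}$ obtained from (6) may not be optimal. Finally, over $\mathbf C$ signs become phases, and the data domains of (3) need not be finite unions of convex sets. Extending Theorem 3 to that case by this method would require a version of Lemma 6 for curved cells.
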